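# Limit sets of the p-norm smoothing path for the monotone generalized nonlinear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing Newton methods built on the $p$-norm Fischer-Burmeister function follow a path whose parameter tends to zero. We ask where this path ends when the solution is not unique. The question is answered for generalized nonlinear complementarity problems whose two mappings are continuous and jointly monotone, whose sum is a homeomorphism, and whose solution set is nonempty and bounded. For $1<p<2$ the path always converges to an explicit maximally complementary solution, without strict complementarity or analyticity. For $p\ge2$ the same holds if a strictly complementary solution exists. Otherwise the limit sets that can occur are exactly the nonempty compact connected subsets of an explicit part of the solution set when $p=2$, and of the whole solution set when $p>2$. Each is realized by the gradient of a $C^\infty$ convex function. When the mappings are also continuously differentiable and their sum has a nonsingular Jacobian, we give a predictor-corrector algorithm whose entire sequence converges for $1<p<2$.

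**Keywords:** generalized complementarity problem, smoothing function, central path, maximally complementary solution, limit set

## 1 Introduction

Given $f,g:R^n\to R^n$, the generalized nonlinear complementarity problem (GNCP) asks for a point $x$ with

$$f(x)\ge0,\qquad g(x)\ge0,\qquad f(x)^Tg(x)=0. \tag{1}$$

The nonlinear complementarity problem (NCP) is the case where one mapping is the identity. Su and Lu [1] treat (1) with the smoothing function

$$\phi_p(u,a,b)=a+b-\left(|a|^p+|b|^p+u\right)^{1/p},\qquad p>1. \tag{2}$$

Their method takes Newton steps towards the *smoothing path* $x(u)$, defined by

$$\phi_p(u,f_i(x),g_i(x))=0,\qquad i=1,\dots,n, \tag{3}$$

and drives $u$ to zero. They prove global convergence under a uniform $P$-condition. That condition forces the solution to be unique, so $p$ plays no role in their result. Chen, Pan and Lin [2] compared values of $p$ numerically for a related method and found $p\in(1,2]$ preferable. We ask: *if the problem is only monotone, for which $p$ must the path converge, and where can it go?*

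For $p=2$, system (3) describes the central path, which is well studied. For monotone problems its accumulation points are maximally complementary, and it converges to the analytic centre under strict complementarity; see McLinden [3] and Güler [4]. Monteiro and Zhou [5] proved convergence for convex programs with analytic data. Gilbert, Gonzaga and Karas [6] constructed oscillating central paths for $C^\infty$ convex programs, and further counterexamples appear in [7]. Limits for other barriers are studied in [8, 9]. In particular, Iusem, Svaiter and da Cruz Neto [9] obtain convergence for suitable fixed barriers that are finite on the boundary. This does not cover (3), whose barrier changes shape with $u$ and is infinite on the boundary when $p<2$.

We determine all possible limit sets of the path, for every $p>1$, under Assumption 2.1 below. The answer is already visible for $n=3$ and the solution set $\{(\lambda,1-\lambda,0):0\le\lambda\le1\}$, with $f(x)=x$ and $g=0$ on this set.

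| Exponent | Possible sets of limiting values of $\lambda$ |
|---|---|
| $1<p<2$ | only $\{1/2\}$ |
| $p=2$ | exactly the closed intervals and points in $[1/3,2/3]$ |
| $p>2$ | exactly the closed intervals and points in $[0,1]$ |

Thus the path converges on every problem of the class if and only if $p<2$. To our knowledge this threshold is new, and so is the exact description of the limit sets, even for the classical central path. The convergence proof starts from the monotonicity inequality used in [3, 4]. The additional observation is that degenerate indices disappear from that inequality when $p<2$. The converse needs a construction that steers the path along an arbitrary admissible continuum.

We also obtain a Newton method whose whole sequence converges to a specified maximally complementary solution, for smooth data and $p<2$. Huang [10] earlier used smoothing to locate maximally complementary solutions, and Solodov and Svaiter [11] obtained convergence of the whole sequence by projection steps.

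Section 2 collects properties of the smoothing function and the solution set. Section 3 states the algorithm. Section 4 proves the convergence results, Section 5 realizes all admissible limit sets, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of ones, and minima and absolute values of vectors are componentwise. A *continuum* is a nonempty compact connected set. We write $\Phi_p(u,s,t)$ for the vector with entries $\phi_p(u,s_i,t_i)$. For $z=(u,s,t,x)$ we put

$$R(z)=\big(s-f(x),\ t-g(x),\ \Phi_p(u,s,t)\big),$$

so that the mapping used in [1] is $H(z)=(u,R(z))$.

## 2 Preliminaries

The following assumption is in force in Sections 2–4, except in Example 4.6.

### 2.1 ASSUMPTION

(a) The mappings $f,g$ are continuous, and $(f(x)-f(y))^T(g(x)-g(y))\ge0$ for all $x,y$.

(b) The mapping $h=f+g$ is a homeomorphism of $R^n$ onto $R^n$.

(c) The solution set $X$ of (1) is nonempty and bounded.

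For an NCP, (b) follows from (a) by Minty's theorem [12].

### 2.2 LEMMA

Let $u>0$, $C_u=\{(a,b):\phi_p(u,a,b)=0\}$ and $\nu=2-2^{1/p}\in(0,1)$.

(a) $C_u$ is the graph of a strictly decreasing function $\psi_u:(0,\infty)\to(0,\infty)$. For $p=2$ its equation is $2ab=u$.

(b) There is $\Lambda$, depending only on $p$, such that $\min(a,b)\max(a,b)^{p-1}\le\Lambda u$ on $C_u$.

(c) If $u_k\to0$ and $0<a_k\to a\in[0,\infty)$, then $p\psi_{u_k}(a_k)/u_k\to a^{1-p}$, where $0^{1-p}=+\infty$.

(d) The derivatives $\partial_a\phi_p$ and $\partial_b\phi_p$ lie in $(0,2)$. For each $(a,b)\in R^2$ there is a unique $m=m_u(a,b)$ with $(a-m,b-m)\in C_u$. It is continuous in $(a,b)$, and

$$|m|\le|\phi_p(u,a,b)|/\nu,\qquad |m-\min(a,b)|\le(\Lambda u)^{1/p}.$$

**Proof.** On $C_u$ we have $a+b>\max(|a|,|b|)$. Hence $C_u$ consists of the pairs $a,b>0$ with $(a+b)^p-a^p-b^p=u$. The left side increases strictly from $0$ to $\infty$ in each variable, which gives (a).

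For $a\ge b$ this equation reads

$$u=a^{p-1}b\,\varrho(b/a),\qquad \varrho(r)=\frac{(1+r)^p-1-r^p}{r}.$$

With $\varrho(0)=p$, the function $\varrho$ is continuous and positive on $[0,1]$. This proves (b), and also (c) for $a>0$. The case $a=0$ follows because $\psi_u$ decreases.

Differentiation gives the first assertion of (d). Hölder's inequality gives $\partial_a\phi_p+\partial_b\phi_p\ge\nu$. The existence, uniqueness and continuity of $m$ and the first bound follow. The second bound follows from (b) applied to $(a-m,b-m)$. ∎

### 2.3 LEMMA

(a) The set $K=h(X)$ is a compact convex subset of $R^n_+$. For each $i$, at least one of $f_i,g_i$ vanishes on all of $X$.

(b) If $\min(f(x^k),g(x^k))\to0$, then $\{x^k\}$ is bounded and its accumulation points lie in $X$.

(c) For all small $u>0$, system (3) has a unique solution $x(u)$. The set $A$ of accumulation points of $h(x(u))$ as $u\to0$ is a continuum in $K$.

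**Proof.** Put $s(w)=f(h^{-1}(w))$ and $t(w)=g(h^{-1}(w))$. Then $s(w)+t(w)=w$, so $s-t$ is nonexpansive by monotonicity. Let

$$r(w)=\min(s(w),t(w))=\tfrac12\big(w-|s(w)-t(w)|\big).$$

Since $w-2r(w)$ is nonexpansive,

$$(r(w)-r(w'))^T(w-w')\ge\|r(w)-r(w')\|^2. \tag{4}$$

The set $K=r^{-1}(0)$ is the fixed point set of a nonexpansive mapping, so it is closed and convex. It is bounded and nonnegative by its definition. For $x,y\in X$, monotonicity gives $f(x)^Tg(y)+f(y)^Tg(x)\le0$. Thus $f_i(x)g_i(y)=0$ for every $i$, and (a) follows.

Take $v\in K$ and an open ball with centre $v$ containing $K$. By (4), $r(w)^T(w-v)$ is positive on the boundary sphere. Also, $r(v+\lambda\xi)^T\xi$ is nondecreasing in $\lambda$ for every $\xi$. Hence there is $\varepsilon_0>0$ such that, on and outside the sphere,

$$r(w)^T(w-v)\ge\varepsilon_0\|w-v\|. \tag{5}$$

This proves (b).

Let $r_u(w)$ have entries $m_u(s_i(w),t_i(w))$. For small $u$ we have $\|r_u-r\|<\varepsilon_0$, so $r_u(w)^T(w-v)>0$ on the sphere. By Brouwer's theorem $r_u$ has a zero in the ball, which gives a solution of (3).

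For two solutions of (3), each product $(s_i-s_i')(t_i-t_i')$ is negative unless $(s_i,t_i)=(s_i',t_i')$. Monotonicity and the injectivity of $h$ give uniqueness. Boundedness and uniqueness imply that $x(u)$ is continuous. Therefore $A$ is a decreasing intersection of continua, hence a continuum. It lies in $K$ by (b). ∎

We call $A$ the *limit set* of the path.

### 2.4 DEFINITION

For a nonempty compact convex set $K\subset R^n_+$, let

$$B=\{i:v_i>0\text{ for some }v\in K\},\qquad d=n-|B|,$$

$$K^+=\{v\in K:v_i>0\text{ for all }i\in B\}.$$

The *$p$-centre* $c$ of $K$ is the maximizer over $K$ of

$$\frac1{2-p}\sum_{i\in B}v_i^{2-p}\quad(p\ne2),\qquad\qquad\sum_{i\in B}\log v_i\quad(p=2).$$

For $K=h(X)$ we write $x^c=h^{-1}(c)$.

By convexity, $K^+$ is nonempty and dense in $K$. Its points correspond to the maximally complementary solutions. A strictly complementary solution exists exactly when $d=0$.

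### 2.5 LEMMA

The $p$-centre exists, is unique, belongs to $K^+$, and satisfies

$$\sum_{i\in B}c_i^{1-p}(v_i-c_i)\le0\qquad\text{for all }v\in K. \tag{6}$$

**Proof.** The objective is upper semicontinuous, so it has a maximizer. For $p\ge2$ it equals $-\infty$ on $K\setminus K^+$. For $p<2$, its derivative at a point of $K\setminus K^+$ towards a point of $K^+$ is $+\infty$. So every maximizer lies in $K^+$. Strict concavity gives uniqueness, and (6) is the optimality condition. ∎

### 2.6 DEFINITION

The *admissible region* of $K$ is

$$Z_p(K)=\begin{cases}\{c\},&p<2\text{ or }d=0,\\[2pt] \left\{a\in K^+:\ \sum_{i\in B}v_i/a_i\le n\text{ for all }v\in K\right\},&p=2,\ d\ge1,\\[2pt] K,&p>2,\ d\ge1.\end{cases}$$

## 3 Algorithm

In this section $f,g$ are also continuously differentiable, and $h'(x)$ is nonsingular for all $x$. For a continuously differentiable monotone NCP, nonsingularity is automatic.

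The algorithm is a continuation scheme of a standard type; compare [13, 14]. Its residual is $O(u^2)$, whereas the neighbourhood in [1] permits a residual of order $u$. Given $\kappa_0>0$, define

$$u_0=(2^p-2)\kappa_0^p,\qquad\kappa(u)=\kappa_0(u/u_0)^2,$$

$$G(u,x)=\Phi_p\big(u,\ f(x)+\kappa(u)e,\ g(x)+\kappa(u)e\big),$$

$$\Omega=\{(u,x):0<u\le u_0,\ \|G(u,x)\|\le\nu\kappa(u)\}.$$

**Algorithm 3.1**

**Step 0. Initialization.** Choose $p>1$, $\delta,\sigma\in(0,1)$, any $x^0\in R^n$, and $\kappa_0>2(\|f(x^0)\|+\|g(x^0)\|)/\nu$. Set $k:=0$.

**Step 1. Predictor Step.** Solve $G_x(u_k,x^k)\Delta\hat x=u_kG_u(u_k,x^k)$. Let $\alpha_k$ be the largest of $\delta,\delta^2,\dots$ for which

$$(u_{k+1},\hat x^k):=\big((1-\alpha_k)u_k,\ x^k+\alpha_k\Delta\hat x\big)\in\Omega.$$

**Step 2. Corrector Step.** Solve $G_x(u_{k+1},\hat x^k)\Delta x=-G(u_{k+1},\hat x^k)$. Let $\theta_k$ be the largest of $1,\delta,\delta^2,\dots$ for which $x^{k+1}:=\hat x^k+\theta_k\Delta x$ satisfies

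$$\|G(u_{k+1},x^{k+1})\|\le(1-\sigma\theta_k)\|G(u_{k+1},\hat x^k)\|. \tag{7}$$

**Step 3. Update.** Increase $k$ by one and return to Step 1.

### 3.1 LEMMA

The matrix $G_x(u,x)$ is nonsingular for $u>0$, and $\Omega$ is bounded.

**Proof.** We have $G_x=D_1f'+D_2g'$ with positive diagonal matrices $D_1,D_2$. If $G_x\xi=0$, then $g'\xi=-D_2^{-1}D_1f'\xi$. Monotonicity gives $(f'\xi)^Tg'\xi\ge0$, so $f'\xi=g'\xi=0$. Thus $h'\xi=0$ and $\xi=0$.

Fix one point of the path. Its values $\bar s,\bar t$ of $f,g$ are positive; let $\varepsilon_1$ be their smallest entry. Let $(u,x)\in\Omega$. By Lemma 2.2(d) there is $\zeta\in[0,2\kappa_0]^n$ such that $s=f(x)+\zeta$ and $t=g(x)+\zeta$ satisfy $\Phi_p(u,s,t)=0$. Expanding $(s-\zeta-\bar s)^T(t-\zeta-\bar t)\ge0$ gives

$$\varepsilon_1\sum_i\max(s_i,t_i)\le s^Tt+C,$$

where $C$ does not depend on $(u,x)$. By Lemma 2.2(b), either $\min(s_i,t_i)\le\varepsilon_1/2$ or $\max(s_i,t_i)^{p-1}\le2\Lambda u_0/\varepsilon_1$. In both cases $s_it_i\le\frac12\varepsilon_1\max(s_i,t_i)+C'$ with a fixed $C'$. Hence $s,t$ are bounded, and so are $h(x)$ and $x$. ∎

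### 3.2 THEOREM

Algorithm 3.1 is well defined, its iterates lie in $\Omega$, and $u_k\to0$.

**Proof.** Since $\phi_p(u_0,\kappa_0,\kappa_0)=0$, Lemma 2.2(d) and Step 0 give $\|G(u_0,x^0)\|<\nu\kappa(u_0)$. Whenever this strict inequality holds at $(u_k,x^k)$, the search in Step 1 ends by continuity. The search in Step 2 ends because $\Delta x$ is a Newton direction, and (7) restores the strict inequality.

Suppose that $u_k\ge u_*>0$ for all $k$. By Lemma 3.1 the iterates stay in a compact subset of $(0,\infty)\times R^n$, where $G_x^{-1}$ is bounded. Both search directions are therefore bounded, and $\|\Delta x\|\le C\|G(u_{k+1},\hat x^k)\|$. Uniform continuity of $G_x$ on compact sets gives, uniformly in $k$,

$$\|G(u_{k+1},\hat x^k+\theta\Delta x)\|\le(1-\theta+o(\theta))\|G(u_{k+1},\hat x^k)\|.$$

Thus $\theta_k\ge\theta_*>0$. By (7), for $k\ge1$,

$$\nu\kappa(u_k)-\|G(u_k,x^k)\|\ge\sigma\theta_*\nu\kappa(u_*).$$

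Uniform continuity now bounds $\alpha_k$ away from zero. This forces $u_k\to0$, a contradiction. ∎

## 4 Convergence Properties

We show that each of the following conditions selects the $p$-centre.

**(i)** $1<p<2$.

**(ii)** $d=0$.

**(iii)** $f,g$ are real analytic and $h'$ is everywhere nonsingular.

For $p=2$, cases (ii) and (iii) correspond to results of [3] and [5]. Case (i) asks nothing of the problem beyond Assumption 2.1.

### 4.1 LEMMA

Let $z^k=(u_k,s^k,t^k,x^k)$ satisfy

$$0<u_k\to0,\qquad\varepsilon:=\limsup_{k\to\infty}\|R(z^k)\|/u_k<\infty. \tag{8}$$

Then $\{x^k\}$ is bounded. Let $a$ be an accumulation point of $\{h(x^k)\}$. If (i), (ii) or (iii) holds, then $a\in K^+$ and

$$\sum_{i\in B}a_i^{1-p}(v_i-a_i)\le\frac{3p\varepsilon}{\nu}\|v-a\|\qquad\text{for all }v\in K. \tag{9}$$

If $p=2$, then without any of these conditions $a\in K^+$, and (9) holds with $d$ added to its right side.

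**Proof.** Exchanging $f_i$ with $g_i$, and $s_i^k$ with $t_i^k$, changes none of the hypotheses or conclusions. By Lemma 2.3(a) we may therefore assume that $g=0$ on $X$. Then $(v,0)$ is a value of $(f,g)$ for every $v\in K$.

Subtract $m_{u_k}(s_i^k,t_i^k)$ from both $s_i^k$ and $t_i^k$, keeping the notation. Now $(s_i^k,t_i^k)\in C_{u_k}$. By Lemma 2.2(d), the errors

$$\xi^k=s^k-f(x^k),\qquad\zeta^k=t^k-g(x^k)$$

have norms at most $(3\varepsilon/\nu+o(1))u_k$. By Lemmas 2.2(b) and 2.3(b), $\{x^k\}$ is bounded and $a\in K$. Pass to a subsequence with $h(x^k)\to a$. Then $s^k\to a$, $t^k\to0$ and $g(x^k)\to0$.

For $v\in K$, the inequality $(f(x^k)-v)^Tg(x^k)\ge0$ reads

$$(v-s^k)^Tt^k\le(v-s^k)^T\zeta^k-(\xi^k)^Tg(x^k).$$

Therefore

$$\limsup_{k\to\infty}\sum_{i=1}^n(v_i-s_i^k)\frac{p\,t_i^k}{u_k}\le\frac{3p\varepsilon}{\nu}\|v-a\|. \tag{10}$$

By Lemma 2.2(c), the $i$th term tends to $a_i^{1-p}(v_i-a_i)$ if $a_i>0$, and to $+\infty$ if $a_i=0<v_i$. For $i\notin B$ the term is $-ps_i^kt_i^k/u_k$. This equals $-1$ when $p=2$. When $p<2$, Lemma 2.2(b) gives

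$$0\le s_i^kt_i^k/u_k\le\Lambda\max(s_i^k,t_i^k)^{2-p}\to0. \tag{11}$$

Suppose that $p\le2$ or $d=0$. Taking $v\in K^+$ in (10) excludes $a_i=0$ for $i\in B$, so $a\in K^+$. Passing to the limit for an arbitrary $v\in K$ then gives the stated inequalities.

In case (iii), the mapping $g\circ h^{-1}$ is analytic and vanishes on the segment from $a$ to $v$. So $(a+\lambda(v-a),0)$ is a value of $(f,g)$ for every real $\lambda$. Monotonicity for all $\lambda$ forces $(v-a)^Tg(x^k)=0$, that is,

$$(v-a)^Tt^k=(v-a)^T\zeta^k.$$

Thus (10) holds with $a_i$ in place of $s_i^k$. The terms with $i\notin B$ now vanish, and the same argument applies. ∎

### 4.2 THEOREM

Suppose that Assumption 2.1, condition (8) and one of (i)–(iii) hold. Let $M=\max_{v\in K}\|v\|_\infty$. Then every accumulation point of $\{x^k\}$ is a maximally complementary solution, and

$$\limsup_{k\to\infty}\|h(x^k)-c\|\le\frac{3pM^p}{(p-1)\nu}\,\varepsilon. \tag{12}$$

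In particular, $x^k\to x^c$ whenever $\|R(z^k)\|=o(u_k)$.

**Proof.** The first assertion is in Lemma 4.1. For (12) we may assume $M>0$. Let $a$ be an accumulation point of $\{h(x^k)\}$. Adding (9) with $v=c$ to (6) with $v=a$ gives

$$\sum_{i\in B}(a_i^{1-p}-c_i^{1-p})(c_i-a_i)\le\frac{3p\varepsilon}{\nu}\|a-c\|.$$

By the mean value theorem, the left side is at least $(p-1)M^{-p}\|a-c\|^2$. ∎

### 4.3 THEOREM

Under Assumption 2.1, the limit set of the smoothing path is a continuum in $Z_p(K)$. If one of (i)–(iii) holds, and in particular whenever $1<p<2$, then $x(u)\to x^c$ as $u\to0$.

**Proof.** Along the path, $R=0$ with $s=f(x)$ and $t=g(x)$. So Theorem 4.2 covers (i)–(iii). For $p=2$, Lemma 4.1 gives $a\in K^+$ and $\sum_{i\in B}v_i/a_i\le|B|+d=n$ for all $a\in A$ and $v\in K$. The rest is Lemma 2.3(c). ∎

### 4.4 THEOREM

Suppose that Assumption 2.1 holds, $f,g$ are continuously differentiable, $h'$ is everywhere nonsingular, and $1<p<2$. Then, from every starting point, the whole sequence $\{x^k\}$ of Algorithm 3.1 converges to $x^c$.

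**Proof.** Put $s^k=f(x^k)+\kappa(u_k)e$ and $t^k=g(x^k)+\kappa(u_k)e$. By Theorem 3.2, $u_k\to0$ and $\|R(z^k)\|\le(\sqrt{2n}+\nu)\kappa(u_k)=O(u_k^2)$. Apply Theorem 4.2. ∎

### 4.5 REMARK

The iterates of Su and Lu satisfy $\|H(z^k)\|\le\beta u_k$ for their parameter $\beta>1$ [1, Lemma 3.3]. On any run with $u_k\to0$, condition (8) therefore holds with $\varepsilon\le\sqrt{\beta^2-1}$. Under Assumption 2.1, the accumulation points are then maximally complementary for $p\le2$ and obey (12) for $p<2$. We do not claim that their sequence converges.

### 4.6 EXAMPLE

Monotonicity cannot be replaced by the condition, used in [1], that $g'(x)f'(x)^{-1}$ is a $P_0$-matrix. Let $f(x)=x$, $g_2(x)=x_2$ and

$$g_1(x)=\max(x_1-2,0)^2+\frac{2^p-2}{p}\,|x_2|^p\big(2+\sin\log|x_2|\big),$$

where the last term is $0$ at $x_2=0$. Then $g$ is continuously differentiable, and $g'$ is triangular with nonnegative diagonal. The mapping $h$ is a homeomorphism, and $X=[0,2]\times\{0\}$.

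On the path, $(2^p-2)x_2^p=u$. Since $p\psi_u(2)/u\to2^{1-p}<1$, for small $u$ we have $x_1<2$ and

$$p\psi_u(x_1)/u=2+\sin\log x_2.$$

By Lemma 2.2(c), $x_1(u)$ has no limit, for any $p>1$.

## 5 Nonconvergence Properties

We now prove that Theorem 4.3 lists every restriction on the limit set. For a positive vector $\xi$, put $\pi(\xi)=(\xi_1^{1-p},\dots,\xi_n^{1-p})$.

The first lemma shows that two nearby points of a monotone graph can hold the path in place over an arbitrarily long range of $\log u$.

### 5.1 LEMMA

Let $Q$ be a compact set of positive vectors and let $\varepsilon>0$. There is $\eta>0$ with the following property. Suppose that $\xi,\xi'\in Q$, that $0<\mu'\le u/p\le\mu\le\eta$, and that

$$\|\xi-\xi'\|\le\eta,\qquad\|\tau-\pi(\xi)\|\le\eta,\qquad\|\tau'-\pi(\xi')\|\le\eta.$$

If $\Phi_p(u,s,t)=0$ and

$$(s-\xi)^T(t-\mu\tau)\ge0,\qquad(s-\xi')^T(t-\mu'\tau')\ge0, \tag{13}$$

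then $\|s-\xi\|\le\varepsilon$.

**Proof.** Otherwise there is a sequence of counterexamples with $\eta\to0$; we omit its index. We may assume that $\xi,\xi'\to\bar\xi\in Q$. Then $\tau,\tau'\to\pi(\bar\xi)$ and $u\to0$.

Choose $\theta\in[0,1]$ with $\theta\mu+(1-\theta)\mu'=u/p$, and set

$$\vartheta=p\theta\mu/u\in[0,1],\qquad\hat\xi=\theta\xi+(1-\theta)\xi',\qquad\hat\tau=\vartheta\tau+(1-\vartheta)\tau'.$$

Add the inequalities (13) with weights $\theta$ and $1-\theta$, and divide by $u/p$. This gives

$$(s-\hat\xi)^T(pt/u-\hat\tau)\ge\vartheta(\hat\xi-\xi)^T\tau+(1-\vartheta)(\hat\xi-\xi')^T\tau'=o(1).$$

Let $\hat\psi=p\psi_u/u$ and $D=\|s-\hat\xi\|_\infty$. We have $pt_i/u=\hat\psi(s_i)$, and Lemma 2.2(c) gives $\hat\tau_i=\hat\psi(\hat\xi_i)+o(1)$. Hence

$$\sum_i(s_i-\hat\xi_i)\big(\hat\psi(\hat\xi_i)-\hat\psi(s_i)\big)\le o(1)(1+D). \tag{14}$$

Every term on the left is nonnegative. Fix $b>0$ smaller than $\varepsilon/(2\sqrt n)$ and than every $\bar\xi_i$. Eventually $D\ge b$, so a term with $|s_i-\hat\xi_i|=D$ is at least

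$$D\min_{\pm}\big|\hat\psi(\hat\xi_i\pm b)-\hat\psi(\hat\xi_i)\big|.$$

By Lemma 2.2(c), the factor multiplying $D$ is eventually bounded below by a positive constant. This contradicts (14). ∎

The next lemma provides the curve that the path will be made to follow.

### 5.2 LEMMA

Let $p\ge2$, let $K\subset R^n_+$ be nonempty, compact and convex with $d\ge1$, and let $A\subset Z_p(K)$ be a continuum. Let $e'$ have entries $0$ on $B$ and $1$ elsewhere. There are continuous functions $a:[0,\infty)\to K^+$ and $y:[0,\infty)\to(0,1]$ such that $\xi(\lambda)=a(\lambda)+y(\lambda)e'$ has these properties.

(a) The set of accumulation points of $\xi(\lambda)$ as $\lambda\to\infty$ is $A$.

(b) $\pi(\xi(\lambda))^T(x-\xi(\lambda))<0$ for all $x\in K$, and for all $x=\xi(\lambda')$ with $\lambda'>\lambda$.

(c) $y(\lambda)^{p-1}\pi(\xi(\lambda))^T\xi(\lambda)\to0$ as $\lambda\to\infty$.

**Proof.** For $a\in K^+$ define the continuous function

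$$\gamma(a)=\max_{v\in K}\sum_{i\in B}a_i^{1-p}(v_i-a_i)\ge0.$$

Put $U=K^+$ if $p>2$, and $U=\{a\in K^+:\gamma(a)<d\}$ if $p=2$. For $p=2$, the function $\gamma$ is convex, $\gamma(c)=0$, and $Z_2(K)=\{a\in K^+:\gamma(a)\le d\}$. In both cases, therefore, $U$ is convex and dense in $Z_p(K)$.

Fix a point of $A$. Since $A$ is a continuum, for each $j\ge1$ there is a finite chain in $A$ that begins and ends at this point, has steps of length at most $1/j$, and comes within $1/j$ of every point of $A$. Concatenate these chains. Move each point of the $j$th chain into $U$ by a distance at most $1/j$. Join consecutive points by segments, each traversed in time $\max(1,\text{length})$. This gives a $1$-Lipschitz curve $a:[0,\infty)\to U$ whose set of accumulation points is $A$.

Define $q(\lambda)=1/2$ if $p>2$, and $q(\lambda)=\frac12(1+\gamma(a(\lambda))/d)$ if $p=2$. Thus $q\in[1/2,1)$. Let

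$$L(\lambda)=1+\Big(\sum_{i\in B}a_i(\lambda)^{2-2p}\Big)^{1/2}.$$

Choose a continuous nondecreasing function $\omega>L/(1-q)$. Choose a continuous nonincreasing function $y_1:[0,\infty)\to(0,1]$ so small that, at every $\lambda$,

$$y_1^{p-2}\gamma(a)\le dq,\qquad y_1^{p-1}\sum_{i\in B}a_i^{2-p}\le1. \tag{15}$$

For $p=2$, the first inequality already holds by the choice of $q$. Set

$$y(\lambda)=y_1(\lambda)\exp\Big(-\int_0^\lambda\omega\Big).$$

Since $\omega>1$, we have $y\to0$, which proves (a). The expression in (c) is at most $\exp(-(p-1)\lambda)+d\,y(\lambda)$, which proves (c).

For (b), fix $\lambda$ and multiply the expression by $y^{p-2}/d\in(0,1]$, where all functions are evaluated at $\lambda$. For $x\in K$, the result is at most $q-1<0$ by (15).

For $x=\xi(\lambda+b)$ with $b>0$, the indices in $B$ contribute at most $\theta:=\min(q,Lb)$. The other indices contribute

$$\frac{y(\lambda+b)}{y(\lambda)}-1\le\exp(-\omega b)-1\le-\frac{\omega b}{1+\omega b}.$$

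Since $\omega b>Lb/(1-q)\ge\theta/(1-\theta)$, this is less than $-\theta$. The sum is negative. ∎

### 5.3 THEOREM

Let $p\ge2$, let $K\subset R^n_+$ be nonempty, compact and convex with $d\ge1$, and let $A$ be any continuum in $Z_p(K)$. There is a convex function $\varphi\in C^\infty(R^n)$ with Lipschitz gradient such that $f(x)=x$ and $g=\nabla\varphi$ satisfy Assumption 2.1, $X=h(X)=K$, and the limit set of the smoothing path is $A$.

**Proof.** We sample the curve of Lemma 5.2, prescribe the gradient approximately at the samples, and apply Lemma 5.1 between them.

*The samples.* For $j=0,1,\dots$, let $\eta^{(j)}$ be given by Lemma 5.1 for $Q=\xi([j,j+1])$ and $\varepsilon=1/(j+1)$. We may take $\eta^{(j)}$ nonincreasing and at most $1/(j+1)$. Divide $[j,j+1]$ into finitely many intervals whose images under $\xi$ have diameter at most $\eta^{(j)}$. List all division points as $0=\lambda_0<\lambda_1<\cdots$, and write

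$$\xi^k=\xi(\lambda_k),\qquad\pi^k=\pi(\xi^k),\qquad\eta_k=\eta^{(\lfloor\lambda_k\rfloor)},\qquad\ell_k(x)=(\pi^k)^T(x-\xi^k).$$

The bounded sequence $\{\xi^k\}$ has accumulation set $A\subset K$. So $K\cup\{\xi^l:l>k\}$ is compact. By Lemma 5.2(b), there is $b_k>0$ such that $\ell_k\le-b_k$ on this set.

*The function.* Fix a convex function $\chi\in C^\infty(R)$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $\chi'=1$ on $[1,\infty)$. Put

$$\varphi_k(x)=b_k\,\chi\big(1+\ell_k(x)/b_k\big).$$

Then $\varphi_k$ is convex and nonnegative, and its derivatives of every positive order are bounded. It satisfies $\|\nabla\varphi_k\|\le\|\pi^k\|$ and $\nabla\varphi_k(\xi^k)=\pi^k$. Both $\varphi_k$ and its gradient vanish on $K\cup\{\xi^l:l>k\}$.

Choose positive numbers $\mu_k$ inductively, decreasing to zero so fast that

$$\mu_k\le\eta_k,\qquad\sum_{l>k}\mu_l\|\pi^l\|\le\eta_k\mu_k,\qquad\mu_k\sup_x\|D^j\varphi_k(x)\|\le2^{-k}\quad(1\le j\le k). \tag{16}$$

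The middle condition is ensured by requiring $\mu_l\|\pi^l\|\le2^{k-l}\eta_k\mu_k$ for all $k<l$.

The closed convex set $\tilde K=K+\{x:x_i=0\text{ for }i\in B\}$ is a countable intersection of half-spaces $\{\tilde\ell_l\le0\}$, with $\tilde\ell_l$ affine. Sum the functions $\chi\circ\tilde\ell_l$ with sufficiently small positive coefficients. This gives a nonnegative convex $C^\infty$ function $\varphi_*$ with zero set $\tilde K$ and bounded derivatives of every positive order. Define

$$\varphi=\varphi_*+\sum_{k\ge0}\mu_k\varphi_k.$$

All terms vanish on $K$, so (16) shows that the series converges locally uniformly with all its derivatives. Thus $\varphi$ is convex and $C^\infty$, with bounded Hessian. Since $\xi^k\in\tilde K$, we have $\nabla\varphi_*(\xi^k)=0$. By (16),

$$\nabla\varphi(\xi^k)=\mu_k\tau^k\qquad\text{with}\qquad\|\tau^k-\pi^k\|\le\eta_k. \tag{17}$$

*The solution set.* The solutions of (1) are the minimizers of $\varphi$ on $R^n_+$. Since $\varphi\ge0$ and $\varphi=0$ on $K$, these are the points $x\ge0$ with $\varphi(x)=0$. Such a point lies in $\tilde K$ and satisfies $\ell_k(x)\le0$ for all $k$. Consequently,

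$$\sum_{i\notin B}x_i\le y(\lambda_k)^{p-1}(\pi^k)^Tx\le y(\lambda_k)^{p-1}(\pi^k)^T\xi^k\to0$$

by Lemma 5.2(c). Hence $x\in K$, and $X=K$. Assumption 2.1 holds because $\nabla\varphi$ is continuous and monotone. Moreover $\nabla\varphi=0$ on $K$, so $h$ is the identity there.

*The path.* Let $u$ be small, with $\mu_{k+1}\le u/p\le\mu_k$. Put $s=x(u)$ and $t=\nabla\varphi(x(u))$. Monotonicity of $\nabla\varphi$ and (17) give (13) for the samples $k$ and $k+1$. Lemma 5.1 yields

$$\|x(u)-\xi^k\|\le\frac1{\lfloor\lambda_k\rfloor+1}.$$

These intervals of $u$ cover all small positive values, and every large $k$ occurs. So the path and $\{\xi^k\}$ have the same accumulation set, namely $A$. ∎

By case (iii) of Theorem 4.3, the function $\varphi$ cannot be chosen real analytic on $R^n$ unless $A=\{c\}$.

## 6 Conclusions

For the monotone problems of Assumption 2.1, Theorems 4.3 and 5.3 determine which limit sets the $p$-norm smoothing path can have. The threshold comes from the ratio $s_it_i/u$ at an index where both $f_i$ and $g_i$ vanish on the solution set. This ratio tends to zero for $p<2$, is constant for $p=2$, and tends to infinity for $p>2$.

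Accordingly, such indices have no effect on the limit for $p<2$. They can move the path within an explicit convex region for $p=2$, and over the entire solution set for $p>2$. Choosing $1<p<2$ therefore guarantees convergence of the path to a maximally complementary solution. Under the smoothness conditions of Section 3, it gives the same guarantee for the iterates of Algorithm 3.1.

## References

[1] Su K, Lu X Global convergence of a predictor-corrector smoothing Newton method for generalized nonlinear complementarity problem *Computer Modelling and New Technologies* (received 6 October 2014)

[2] Chen J-S, Pan S, Lin T-C 2010 A smoothing Newton method based on the generalized Fischer-Burmeister function for MCPs *Nonlinear Anal.* **72** 3739-58

[3] McLinden L 1980 The complementarity problem for maximal monotone multifunctions, in *Variational Inequalities and Complementarity Problems* (Cottle R W, Giannessi F, Lions J-L, eds) Wiley 251-70

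[4] Güler O 1993 Existence of interior points and interior paths in nonlinear monotone complementarity problems *Math. Oper. Res.* **18** 128-47

[5] Monteiro R D C, Zhou F 1998 On the existence and convergence of the central path for convex programming and some duality results *Comput. Optim. Appl.* **10** 51-77

[6] Gilbert J C, Gonzaga C C, Karas E 2005 Examples of ill-behaved central paths in convex optimization *Math. Program.* **103** 63-94

[7] Bolte J, Pauwels E 2022 Curiosities and counterexamples in smooth convex optimization *Math. Program.* **195** 553-603

[8] Auslender A, Cominetti R, Haddou M 1997 Asymptotic analysis for penalty and barrier methods in convex and linear programming *Math. Oper. Res.* **22** 43-62

[9] Iusem A N, Svaiter B F, da Cruz Neto J X 1999 Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds *SIAM J. Control Optim.* **37** 566-88

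[10] Huang Z H 2005 Locating a maximally complementary solution of the monotone NCP by using non-interior-point smoothing algorithms *Math. Meth. Oper. Res.* **61** 41-55

[11] Solodov M V, Svaiter B F 2000 A truly globally convergent Newton-type method for the monotone nonlinear complementarity problem *SIAM J. Optim.* **10** 605-25

[12] Minty G J 1962 Monotone (nonlinear) operators in Hilbert space *Duke Math. J.* **29** 341-6

[13] Chen B, Xiu N 1999 A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen-Mangasarian smoothing functions *SIAM J. Optim.* **9** 605-23

[14] Hotta K, Yoshise A 1999 Global convergence of a class of non-interior point algorithms using Chen-Harker-Kanzow-Smale functions for nonlinear complementarity problems *Math. Program.* **86** 105-33
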